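# Sharp Minimax Policy Regret in Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy regret in partially observable Markov games (POMGs) against an adversary that reacts to the learner's last $m$ policies. The upper bound of Arora (2026) grows like $\sqrt{mT}$, and the accompanying lower bound does not involve the memory, the horizon, or the confidence radius. We determine the minimax rate up to an absolute constant. For horizon $H$, Eluder dimension $d$, and effective confidence radius $\bar\beta$, it is
$$H\min\Big\{T,\ \sqrt{d\bar\beta T}+md\Lambda\Big\},$$
where $\Lambda$ is an explicit factor between $1$ and $O(\log\log m)$. Memory therefore has an additive cost that stays bounded as $T$ grows. The rate is attained by an optimistic maximum-likelihood algorithm that keeps each policy for a time inversely proportional to its confidence width. We also treat unknown memory, fading memory, and tabular games whose latent states are not identifiable.

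## 1 Introduction

An agent that learns among other agents also changes their behavior. When a seller revises a pricing rule, or a defender revises a patrol, the other side needs time to adjust. Data collected during the adjustment may say nothing about the long-run value of the new policy. If the state is also hidden, the learner must estimate latent dynamics while paying for every change of policy.

**The Cost of Memory.** Policy regret (Arora et al., 2012) compares the learner with the best fixed policy, evaluated against the response that this policy would induce. For POMGs with an $m$-memory adversary, Arora (2026) proved
$$PR(T)=\tilde O\Big(H\sqrt{H(\log\mathcal N+m)\,d_ET}+mH\log T\Big).\tag{1}$$
Here $\mathcal N$ is a covering number, $d_E$ is an aggregate Eluder dimension, and two regularity constants are suppressed. That paper's lower bound is $\Omega(\sqrt{d_ET})$, at $H=2$ and $m=1$. It leaves the dependence on $H$ and $m$ open.

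**From Refutation to Commitment.** The algorithm behind (1) abandons a policy when a likelihood test refutes its model. To keep refutations rare, it adds a multiple of $m$ to the confidence radius, which puts $m$ in the leading term. We instead fix the length of an epoch when it begins. The learner keeps a policy until the regret that the policy could have caused equals the cost of one warm-up. Every epoch then costs at most $2mH$, and the analysis reduces to counting epochs.

### 1.1 Our Contributions

Our bounds are stated through
$$\mathcal R(T,d,\bar\beta,m)=\min\Big\{T,\sqrt{d\bar\beta T}+md\Lambda\Big\},\qquad \Lambda=\log_2\left(2+\frac{\log(2+m/\bar\beta)}{\log\big(2+m^2d/(\bar\beta T)\big)}\right).\tag{2}$$

**Upper bound with additive memory cost.** We prove $PR(T)\le 90H\mathcal R$ for all $T$ simultaneously. Under the assumptions of (1), and with the same constants suppressed, one may take $d=d_E$ and $\bar\beta=O(H\log(\mathcal NT/\delta))$. This removes both $m$ and the outer logarithms from the leading term. For $m=\sqrt T$, the bound drops from $\tilde O(T^{3/4})$ to $\tilde O(\sqrt T)$. The theorem also needs fewer assumptions.

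**Matching lower bound.** We construct two-state POMGs that satisfy all assumptions of Arora (2026) and force regret $H\mathcal R/206$. The bounds match jointly in $T$, $H$, $m$, $d_E$, the confidence radius, and the revealing parameter. In particular, the doubly logarithmic factor is necessary.

**Extensions.** We show that $O(d\log\log T)$ deployed policies suffice for the optimal rate. We show that $\gamma$-fading memory has an additive cost $\tilde\Theta(Hd/(1-\gamma))$, which supplies a lower bound left open by Arora (2026). Finally, we cover tabular classes that violate the assumptions of (1).

**Paper Organization.** Section 2 gives the setting, Sections 3 and 4 the two bounds, and Section 5 the extensions. Related work and complete proofs are in the appendices.

## 2 Problem Setup and Structural Results

### 2.1 Partially Observable Markov Games

A POMG has finite sets $S$ of states, $A,B$ of actions, and $O_A,O_B$ of observations. An episode starts from $s_1\sim\rho_0$, with $\rho_0$ known, and lasts $H$ steps.

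At step $h$, the learner and the adversary receive conditionally independent observations $o_h\sim E^A_h(\cdot|s_h)$ and $o_h^B\sim E^B_h(\cdot|s_h)$. Each acts on its own history, and $s_{h+1}\sim T_h(\cdot|s_h,a_h,b_h)$. The learner earns a known reward $r_h(o_h)\in[0,1]$. We write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and $\pi(\tau_h)$ for the product of the learner's action probabilities along $\tau_h$.

### 2.2 Adaptive Adversaries and Policy Regret

A model $\xi=(\theta,\Phi)\in\Xi$ consists of world kernels $\theta$ and a stationary response $g^\Phi(\cdot|\cdot,\pi)$ to each policy $\pi\in\Pi$. Let $P^\pi_\xi$ be the resulting law of $\tau_H$, and let $V^\pi(\xi)\in[0,H]$ be its expected return. The true model is $\xi^*$.

**Definition 2.1 (Policy Regret).** Suppose that episode $t$ uses the policies $\pi^t$ and $g^t$, with expected return $V^{\pi^t}(g^t)$. Then
$$PR(T)=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}V^\pi(\xi^*)-V^{\pi^t}(g^t)\Big).$$
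Warm-up episodes count toward $T$.

### 2.3 Model Parameterization and Assumptions

An *$\epsilon$-bracket* is a nonnegative function $U^\pi(\tau)$ with $\sum_\tau U^\pi(\tau)\le1+\epsilon$ for every $\pi$. It *covers* $\xi$ if $U^\pi\ge P_\xi^\pi$ for every $\pi$. Let $N(\epsilon)$ be the least number of $\epsilon$-brackets needed to cover $\Xi$.

**Assumption 2.2.**

(a) $\xi^*\in\Xi$, and $N(\epsilon)<\infty$ for all $\epsilon>0$.

(b) If $\pi^{t-m+1}=\dots=\pi^t$, then $g^t$ is the true stationary response to $\pi^t$.

In all other episodes the adversary is unrestricted. For $\delta\in(0,1)$, the confidence radius is the nondecreasing sequence
$$\beta_t=\inf_{\epsilon>0}\{t\epsilon+\log N(\epsilon)\}+1+\log\frac{2t(t+1)}{\delta}.$$

### 2.4 Observable Eluder Dimension

Define the normalized value error and the squared Hellinger error by
$$\Delta_\xi(\pi)=\frac{|V^\pi(\xi)-V^\pi(\xi^*)|}{H},\qquad D_\xi(\pi)=\sum_\tau\Big(\sqrt{P^\pi_\xi(\tau)}-\sqrt{P^\pi_{\xi^*}(\tau)}\Big)^2 .$$
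The following variant of the Eluder dimension (Russo and Van Roy, 2013) depends only on what the learner can observe.

**Definition 2.3.** Let $\lambda\ge1$. A sequence $(\pi_i,\xi_i)_{i\le n}$ is a *$(\lambda,\varepsilon)$-chain* if, for every $i$,
$$\Delta_{\xi_i}(\pi_i)>\varepsilon\qquad\text{and}\qquad\lambda\sum_{j<i}D_{\xi_i}(\pi_j)\le\varepsilon^2 .$$
Let $d_\lambda(T)$ be the supremum of the lengths of such chains over $\varepsilon\ge\sqrt{\lambda/T}$, or $1$ if that is larger.

### 2.5 Relation to the Channel Errors

We recall the quantities of Arora (2026). Let $q_{h-1}$ be the true conditional law of the state and the adversary's history $\tau^B$, given $\tau_{h-1}$. The world channel is
$$[W^\theta_h(o,a)q](s',\tau^B,o^B,b)=\sum_s q(s,\tau^B)E^A_h(o|s)E^B_h(o^B|s)T_h(s'|s,a,b).$$
The adversary channel $G_h^{\Phi}$ multiplies this coordinate by $g_h^\Phi(b|\tau^B,o^B,\pi)$, and $J^\xi_h=G^\Phi_hW_h^\theta$. For a family of operators $X(o,a)$, put
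$$|X|_h=\sum_{o,a}\pi_h(a|\tau_{h-1},o)\,\|X(o,a)q_{h-1}\|_1.\tag{3}$$
With expectations under $P^\pi_{\xi^*}$, the channel errors are
$$F^W_\theta(\pi)=\sum_h\mathbb E|W_h^\theta-W_h^{\theta^*}|_h,\qquad F^G_\Phi(\pi)=\sum_h\mathbb E|(G_h^\Phi-G_h^{\Phi^*})W_h^{\theta^*}|_h .$$

A sequence of policies is *$\varepsilon$-independent* for a function class if each $\pi_i$ has a witness $F$ in the class with $F(\pi_i)>\varepsilon$ and $\sum_{j<i}F(\pi_j)^2\le\varepsilon^2$. For each of the two channels, take the greatest length of such a sequence over $\xi^*$ and $\varepsilon\ge1/(2T)$. The sum of the two lengths is $d_E$.

The bound (1) assumes a posterior-Lipschitz adversary, weakly revealing observations, and the following conditions, with $B_0\ge1\ge c_{\rm KL}>0$.

- **(R1)** Trajectory log-likelihood ratios are bounded by $B_0$ in absolute value.
- **(R2)** Log-likelihoods are $B_0$-Lipschitz in operator norm, and $\Xi$ has finite covering numbers $\mathcal N(\cdot)$ in that norm.
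- **(R3)** Both $\sum_h\mathbb E|J^\xi_h-J^{\xi^*}_h|_h^2$ and $\sum_h\mathbb E|W^\theta_h-W^{\theta^*}_h|_h^2$ are at most $\mathrm{KL}(P^\pi_{\xi^*}\|P^\pi_\xi)/c_{\rm KL}$.

**Proposition 2.4.** Under (R1)–(R3), the choice $\lambda=4(2+B_0)H/c_{\rm KL}$ gives $d_\lambda(T)\le\max\{1,d_E\}$. For $T\ge B_0$,
$$\beta_T\le\log\mathcal N\big(\tfrac1{2T+4}\big)+B_0+1+\log\tfrac{2T(T+1)}\delta .$$

*Remark 2.5.* Arora (2026) evaluates operators at the realized pair $(o_h,a_h)$. Read literally, this weights the terms of (3) by $P^\pi_{\xi^*}(o|\tau_{h-1})$, whereas the simulation inequality requires the unweighted sum. If the weights are at least $p$, the weighted reading costs a factor $1/p$ in that inequality, there as here. Proposition 2.4 then holds with $\lambda/p^2$ in place of $\lambda$. Our lower bound holds under both readings.

## 3 Algorithm and Upper Bound

Let $L_t(\xi)$ be the log-likelihood of the retained episodes among the first $t$. Set $\mathcal C_0=\Xi$ and
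$$\mathcal C_t=\Big\{\xi\in\Xi:L_t(\xi)\ge\sup_{\xi'}L_t(\xi')-\beta_t\Big\}.$$
As in Arora (2026), we assume exact optimization oracles whose extrema are attained. The guarantees are statistical rather than computational.

> **Algorithm 1: Optimistic MLE with Width-Based Epochs**
>
> **Input:** $\Xi,\Pi,\delta,m$. For each epoch $e=1,2,\dots$, with $t$ episodes played so far:
>
> 1. **Optimistic planning.** Choose $\pi_e\in\arg\max_\pi\max_{\xi\in\mathcal C_t}V^\pi(\xi)$.
> 2. **Width.** Compute $w_e=\frac1H\big(\max_{\xi\in\mathcal C_t}V^{\pi_e}(\xi)-\min_{\xi\in\mathcal C_t}V^{\pi_e}(\xi)\big)$.
> 3. **Warm-up.** Play $\pi_e$ for $m-1$ episodes and discard them.
> 4. **Commitment.** Play $\pi_e$ for $n_e=\lceil m/w_e\rceil$ episodes and retain them. If $w_e=0$, play it forever.

The algorithm does not use $T$, $\lambda$, or any Eluder dimension, and it has no termination test. Its epoch lengths depend on the data, so the counterexample of Arora (2026) to the fixed doubling schedule does not apply.

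### 3.1 Main Result: Upper Bound

Let $S_T$ be the number of epochs started in the first $T$ episodes.

**Theorem 3.1 (Policy Regret Upper Bound).** Under Assumption 2.2, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $T\ge1$, $\lambda\ge1$, $d\ge d_\lambda(T)$, and $\bar\beta\ge\lambda\beta_T$:
$$S_T\le\frac{45\sqrt{d\bar\beta T}}m+7d\Lambda,\qquad PR(T)\le90H\sqrt{d\bar\beta T}+14mHd\Lambda .$$
In particular, $PR(T)\le90H\,\mathcal R(T,d,\bar\beta,m)$.

Since $\Lambda\le\log_2(2+\log_2(2+m))$, the memory term is bounded uniformly in $T$.

By Proposition 2.4, the theorem applies whenever (1) does, and its order is never worse. Indeed, let $Y=T/(md)$. If $Y\le1$, then $T\le\sqrt{mdT}$. If $Y>1$, then $\Lambda\le\log_2(3+\log_2Y)\le2\sqrt Y$, so $md\Lambda\le2\sqrt{mdT}$.

The proof, in Appendix C, has three steps.

*Every epoch costs at most $2mH$.* By optimism, a retained episode has regret at most $Hw_e$, and $n_ew_e\le m+1$.

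*Epochs of similar width form few chains.* An epoch of width at most $y$ collects at least $m/y$ samples. As a result, at most $d\lceil24\bar\beta y/(mx^2)\rceil$ epochs have width in $(x,y]$.

*Few intervals cover all widths.* Above the scale $\bar\beta/m$, an interval containing at most $d$ epochs can extend from $y$ down to about $\sqrt{y\bar\beta/m}$. So $O(\Lambda)$ intervals suffice. Below that scale the counts form a geometric series, which gives the leading term.

## 4 Lower Bound

### 4.1 Hard Instance Construction

The learner faces $d$ *sites*, each with $M$ *doors*. At most one door pays more than the others. There are too many doors to try individually, but playing at the right site produces weak hints about the right door.

Fix integers $d\ge8$, $H\ge4$, and $m\ge1$, a number $\alpha\in(0,1]$, and a power of two $M\ge(64H/\alpha^2)^8$. Let $\chi_1,\dots,\chi_M\in\{\pm1\}^M$ be the orthogonal rows of a Hadamard matrix. Put
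$$\ell=\lfloor H/2\rfloor-1,\qquad\bar\beta_0=\frac{\ell\log M}{2\alpha^2}.$$

**Model class.** A world is an array $f\in[0,\frac12]^{d\times M}$ with at most one nonzero entry. We take $S=O_A=\{\pm1\}$, $|O_B|=1$, $A=[d]\times[M]\times[M]$, and $B=\{\text{open},\text{closed}\}$.

**Dynamics.** The initial state is uniform. Suppose the learner plays $a=(i,u,x)$ at a step $h\le\ell+1$. If the adversary plays closed, then $s_{h+1}=-1$. Otherwise $s_{h+1}$ is a fresh sign with mean
$$\mu^f_h(a)=\begin{cases}\frac1\ell\sum_vf(i,v)\chi_v(x),&h\le\ell,\\ f(i,u),&h=\ell+1.\end{cases}$$
For $h\le\ell+1$, the observation equals the state with probability $(1+\alpha)/2$, and there is no reward. From step $\ell+2$ on, the state is frozen and observed exactly, and $r_h(o)=(1+o)/2$.

**Policies.** The class $\Pi$ consists of the policies $\pi_{i,u}$, one for each site $i$ and door $u$. At each step, $\pi_{i,u}$ plays $(i,u,x_h)$ with a fresh uniform $x_h\in[M]$.

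**Adversary.** The adversary is known. It plays open throughout episode $t$ if $\pi^{t-m+1}=\dots=\pi^t$, and closed otherwise. Policies before episode $1$ are fixed arbitrarily.

**Theorem 4.1 (Lower Bound).** This class satisfies all assumptions of (1), with
$$d\le d_E\le4d,\qquad c_{\rm KL}=\alpha^2/2,\qquad B_0=12,\qquad\beta_T=O(\log(dMT/\delta)).$$
For every $T$ and every algorithm,
$$\sup_f\mathbb E_f[PR(T)]\ge\frac H{206}\,\mathcal R(T,d,\bar\beta_0,m).$$

**Corollary 4.2 (Minimax Rate).** If also $M\ge dT$, the minimax expected policy regret of this class is within absolute constant factors of $H\,\mathcal R(T,d_E,H\log M/c_{\rm KL},m)$.

*Proof.* Apply Theorem 3.1 and Proposition 2.4 with $\delta=1/(2T)$, so that $\lambda\beta_T=O(\bar\beta_0)$. The failure event contributes at most $H$. Changing $d$ or $\bar\beta$ by a constant factor changes (2) by at most a constant factor. ∎

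Thus Theorem 3.1 cannot be improved in terms of its parameters once the radius is at least a constant multiple of $\log(dHT/c_{\rm KL})$. We make no claim about the optimal dependence on $B_0$.

At $T\approx m^2d/\bar\beta$, the rate is of order $mHd\log\log(m/\bar\beta)$. Hence no bound of the form $O(H\sqrt{d\bar\beta T}+mHd)$ is possible.

## 5 Extensions

Throughout, $d$ and $\bar\beta$ are as in Theorem 3.1.

### 5.1 Unknown Memory and Few Deployments

Algorithm 1 needs only an upper bound on the memory, and a large overestimate costs only a constant factor.

**Theorem 5.1.** Let $T\ge d\bar\beta$ and $\Lambda_T=\log_2(2+\log_2(2+T))$. Run Algorithm 1 with memory parameter $\bar m=\big\lceil\sqrt{\bar\beta T/d}\,/\Lambda_T\big\rceil$. If Assumption 2.2 holds for some $m\le\bar m$, then with probability at least $1-\delta$,
$$PR(T)\le118H\sqrt{d\bar\beta T},\qquad S_T\le52\,d\Lambda_T .$$

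The corresponding bound on $S_T$ in Arora (2026) is of order $\sqrt T$ for fixed $m$. The order $d\log\log T$ is already necessary for $d$-armed bandits (Simchi-Levi and Xu, 2019).

### 5.2 Fading Memory Adversaries

A $\gamma$-fading adversary keeps a state $z_t=\gamma z_{t-1}+(1-\gamma)\phi(\pi^t)$, with $\|z_0\|_2,\|\phi\|_2\le1$, and plays $g(z_t)$. Each action distribution of $g(z)$ is $L_g$-Lipschitz from $\ell_2$ to $\ell_1$, where $L_g\ge1$. The stationary response to $\pi$ is $g(\phi(\pi))$.

**Theorem 5.2 (Fading Memory).**

(a) Under Assumption 2.2(a), run Algorithm 1 with $m_\gamma=\lceil\log(HL_gT/\delta)/(1-\gamma)\rceil$. With probability at least $1-2\delta$,
$$PR(T)\le90H\mathcal R(T,d,\bar\beta,m_\gamma)+H\le 90H\sqrt{d\bar\beta T}+\tilde O\Big(\frac{Hd}{1-\gamma}\Big).$$

(b) For every $\gamma\in[\frac14,1)$, there is a class with $L_g=16$, and with the stationary laws and channel errors of Section 4.1, on which every algorithm has
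$$\sup_f\mathbb E_f[PR(T)]\ge\frac H{22}\min\Big\{T,\frac d{1-\gamma}\Big\}.$$

In Arora (2026), the leading term grows like $\sqrt{T/(1-\gamma)}$.

### 5.3 Tabular Instantiation

Condition (R3) fails for a full tabular class. Relabeling the states at step $2$ leaves every trajectory law unchanged but generally changes $W_1^\theta$. Definition 2.3 is unaffected by relabeling.

Consider all tabular worlds whose emission matrices $\mathbb O_h=[E^A_h(o|s)]$ have left inverses with $\|\mathbb O_h^+\|_{1\to1}\le1/\alpha$. Let the stationary responses be
$$g_h^\Phi(b|o^B_h,\pi)=\sum_{j=1}^{d_{\rm adv}}\Phi_h(b|j)\,\varphi_h(j|o_h^B,\pi).$$
The stochastic kernels $\Phi_h$ are unknown. The probability vectors $\varphi_h(\cdot|o^B,\pi)$ are known and may depend discontinuously on $\pi$. The class $\Pi$ is arbitrary.

**Theorem 5.3 (Tabular Bounds).** Put
$$p=H|O_A|^3|O_B||A|d_{\rm adv},\qquad p'=H\big(|S|^2|A||B|+|S|(|O_A|+|O_B|)+d_{\rm adv}|B|\big).$$
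If the true model is in this class and Assumption 2.2(b) holds, then with probability at least $1-\delta$, Algorithm 1 has
$$PR(T)=\tilde O\big(\alpha^{-2}H^2\sqrt{pp'T}+mHp\big).$$

## 6 Conclusion

Minimax policy regret in POMGs is the sum of a statistical term and a memory term, and one anytime algorithm attains both up to absolute constants. The optimal polynomial dependence on tabular sizes, the logarithmic gap for fading memory, and computational efficiency remain open.

---

**Organization of the appendices.** Appendix A discusses earlier work. Appendix B proves Proposition 2.4, Appendices C and D prove the upper and lower bounds, and Appendices E–G prove the extensions.

## A Related Work

**Policy Regret in Markov Games.** The closest work is Arora (2026). We take from it the model, the channel errors, and the combination of warm-up with optimistic likelihood planning. Nguyen-Tang and Arora (2024) obtain an additive memory term $\tilde O(mH^2|S||A||B|)$ for fully observed tabular games with consistent adversaries. Their leading term depends on a minimum visitation probability. Nguyen-Tang and Arora (2025) obtain $\sqrt T$ policy regret under an Eluder-type condition.

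**Low-Switching Reinforcement Learning.** Xiong et al. (2023) obtain $\tilde O(\sqrt T)$ regret with polylogarithmically many switches under an Eluder condition that covers undercomplete POMDPs. Adding warm-ups to such a method would give a memory term that grows with $T$. Hosseini et al. (2026) use rare switching for linear bandits with transition delays, and show that a cost linear in the delay is necessary.

Doubly logarithmic switch counts, and the grids behind them, come from bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019). Qiao et al. (2022) extend them to tabular MDPs. We know of no earlier $O(d\log\log T)$ guarantee for general Eluder classes. Our epoch length applies the classical rent-or-buy principle, and the grid appears only in the analysis.

**Eluder Dimension and Likelihood Methods.** Lemma C.1 is the standard argument behind optimistic MLE (Liu et al., 2022, 2023). Lemma C.2 adapts the pigeonhole argument of Russo and Van Roy (2013). Appendix G combines the observable operators of Liu et al. (2022) with the sign witnesses of Arora (2026).

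**Lower Bounds.** Chen et al. (2023) prove the rate $\sqrt{dT\log M}$ for $d$ groups of $M$ experts, and our sites follow that pattern. The hints resemble the "cheating code" example in Foster and Rakhlin (2023). Spreading them over noisy steps produces the factor $H/c_{\rm KL}$. The memory term comes from counting closed episodes at all time scales under a single null model.

## B Proof of Proposition 2.4

Let $F_\xi(\pi)=\sum_h\mathbb E|J^\xi_h-J_h^{\xi^*}|_h$. We have $P^\pi_\xi(\tau_H)=\pi(\tau_H)\mathbf 1^\top J^\xi_H\cdots J_1^\xi q_0$, and
$$J^\xi_H\cdots J^\xi_1-J^{\xi^*}_H\cdots J^{\xi^*}_1=\sum_hJ^\xi_H\cdots J^\xi_{h+1}(J^\xi_h-J^{\xi^*}_h)J^{\xi^*}_{h-1}\cdots J^{\xi^*}_1 .$$
The operators after step $h$ are nonnegative. They preserve total mass when weighted by $\pi$ and summed over continuations. The prefix satisfies $\pi(\tau_{h-1})J^{\xi^*}_{h-1}\cdots J^{\xi^*}_1q_0=P^\pi_{\xi^*}(\tau_{h-1})q_{h-1}$. Therefore
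$$2\Delta_\xi(\pi)\le\|P^\pi_\xi-P^\pi_{\xi^*}\|_1\le F_\xi(\pi).$$

Next, $J^\xi_h-J_h^{\xi^*}=G_h^\Phi(W_h^\theta-W_h^{\theta^*})+(G_h^\Phi-G_h^{\Phi^*})W_h^{\theta^*}$, and $G_h^\Phi$ does not increase $\ell_1$ norms. This gives $F_\xi\le F^W_\theta+F^G_\Phi$ and $F^G_\Phi\le F_\xi+F^W_\theta$.

If $P\le e^{B_0}Q$, then $\mathrm{KL}(P\|Q)\le(2+B_0)\sum(\sqrt P-\sqrt Q)^2$ (Birgé and Massart, 1998, Lemma 5). By (R1), (R3), and Cauchy–Schwarz, both $F_\xi^2$ and $(F^W_\theta)^2$ are at most $\lambda D_\xi/4$. Consequently,
$$\Delta_\xi\le\max\{F_\theta^W,F^G_\Phi\}\le\sqrt{\lambda D_\xi}.$$

Take a $(\lambda,\varepsilon)$-chain with $\varepsilon\ge\sqrt{\lambda/T}\ge1/(2T)$. Assign each element to a channel whose error there exceeds $\varepsilon$. By the last display, each of the two subsequences is $\varepsilon$-independent for its channel. The chain therefore has length at most $d_E$.

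Finally, multiply the laws in a $\frac1{2T+4}$-net by $e^{B_0/(2T+4)}\le1+B_0/T$. By (R2), this gives a cover by $(B_0/T)$-brackets, which bounds $\beta_T$. ∎

## C Proof of Theorem 3.1

### C.1 Likelihood Concentration

**Lemma C.1.** With probability at least $1-\delta$, for all $t\ge1$ we have $\xi^*\in\mathcal C_t$ and
$$\sum_{s\le t,\ s\text{ retained}}D_\xi(\pi^s)\le6\beta_t\qquad\text{for all }\xi\in\mathcal C_t .$$

*Proof.* Fix $t$ and put $\delta_t=\delta/(2t(t+1))$. Choose $\epsilon$ so that $u=\log(N(\epsilon)/\delta_t)$ satisfies $t\epsilon+u\le\beta_t$, and fix a minimal cover by $\epsilon$-brackets. For a bracket $U$, define $L_t(U)$ as for a model, and let $\mathsf A_U(\pi)=\sum_\tau\sqrt{U^\pi(\tau)P^\pi_{\xi^*}(\tau)}$.

Whether episode $s$ is retained is decided before it is played. If it is retained, its conditional law is $P^{\pi^s}_{\xi^*}$. At its trajectory, $U/P_{\xi^*}$ has conditional mean at most $e^\epsilon$. Likewise, $\sqrt{U/P_{\xi^*}}\,e^{1-\mathsf A_U}$ has conditional mean $\mathsf A_Ue^{1-\mathsf A_U}\le1$.

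Multiply over retained episodes, apply Markov's inequality, and take a union bound over the cover. With probability at least $1-2\delta_t$, every $U$ in the cover satisfies
$$L_t(U)-L_t(\xi^*)\le t\epsilon+u,\qquad\tfrac12\big(L_t(U)-L_t(\xi^*)\big)+\sum_s\big(1-\mathsf A_U(\pi^s)\big)\le u .$$

The first inequality gives $\xi^*\in\mathcal C_t$. If $U$ covers $\xi\in\mathcal C_t$, then $L_t(U)\ge L_t(\xi^*)-\beta_t$, so the second gives $\sum_s(1-\mathsf A_U(\pi^s))\le u+\beta_t/2$. Also,
$$D_\xi\le2\|\sqrt{P_\xi}-\sqrt U\|_2^2+2\|\sqrt U-\sqrt{P_{\xi^*}}\|_2^2\le2\epsilon+2(2+\epsilon-2\mathsf A_U).$$
Summing gives $\sum_sD_\xi(\pi^s)\le4t\epsilon+4u+2\beta_t\le6\beta_t$. Finally, $\sum_t2\delta_t=\delta$. ∎

We work on this event from now on, and fix $T,\lambda,d,\bar\beta$ as in the theorem.

### C.2 Per-Epoch Regret

In epoch $e$, the largest value of $\pi_e$ over the confidence set is at least $\max_\pi V^\pi(\xi^*)$. The smallest is at most $V^{\pi_e}(\xi^*)$. So each retained episode has regret at most $Hw_e$. Each warm-up episode has regret at most $H$. Since $n_ew_e\le m+1$ when $w_e>0$,
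$$PR(T)\le2mH\,S_T.\tag{4}$$

### C.3 Counting Epochs

Put $\nu=24\bar\beta/m$.

**Lemma C.2.** If $2\sqrt{\lambda/T}\le x<y$, then at most $d\lceil\nu y/x^2\rceil$ epochs $e\le S_T$ have $w_e\in(x,y]$.

*Proof.* Let $\mathcal I$ be the set of these epochs. For $e\in\mathcal I$, one of the two models defining $w_e$ has value error at least $w_e/2>x/2$ at $\pi_e$. Call it $\xi_e$.

Every earlier epoch of $\mathcal I$ was completed and retained at least $m/y$ episodes. Lemma C.1 therefore gives
$$\sum_{j\in\mathcal I,\ j<e}D_{\xi_e}(\pi_j)\le\frac{6\beta_Ty}m\le\frac{\nu y}{4\lambda}.$$

Start with $\lceil\nu y/x^2\rceil$ empty lists and process $\mathcal I$ in order. Append $e$ to a list on which $\sum_jD_{\xi_e}(\pi_j)$ is smallest. That sum is at most $x^2/(4\lambda)$. Each list is thus a $(\lambda,x/2)$-chain and has length at most $d$. ∎

Set
$$x_*=\max\Big\{\sqrt{24d\bar\beta/T},\ md/T\Big\},\qquad z=\max\{x_*,2\nu\}.$$
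Since $d\ge1$ and $\bar\beta\ge\lambda$, Lemma C.2 applies to every $x\ge x_*$.

**Widths at most $x_*$.** Each completed epoch of this kind lasts at least $m/x_*$ episodes. The number of such epochs is at most
$$1+Tx_*/m\le1+d+\sqrt{24d\bar\beta T}/m .$$

**Widths in $(x_*,2\nu]$.** Cover this range by the intervals $(x,2x]$ with $x=2^jx_*<2\nu$ and $j\ge0$. Each contains at most $d\lceil2\nu/x\rceil\le4d\nu/x$ epochs. The total is at most
$$8d\nu/x_*\le8\sqrt{24d\bar\beta T}/m .$$

**Widths above $z$.** There are none unless $z<1$, so assume $z<1$, which gives $\nu<1/2$. The sequence $y_k=\nu^{1-2^{-k}}$ decreases from $y_0=1$ toward $\nu$ and satisfies $y_{k+1}^2=\nu y_k$. The intervals $(\max\{y_{k+1},z\},y_k]$ with $y_k>z$ cover $(z,1]$. By Lemma C.2, each contains at most $d$ epochs.

To count these intervals, write
$$\zeta=\frac{m^2d}{\bar\beta T},\qquad\varrho=\frac{\log(2+m/\bar\beta)}{\log(2+\zeta)},\qquad\Lambda=\log_2(2+\varrho).\tag{5}$$
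We have $z/\nu\ge\max\{2,\zeta/24\}\ge(2+\zeta)^{1/6}$. So $y_k>z$ implies
$$2^k<\frac{\log(1/\nu)}{\log(z/\nu)}\le6\varrho .$$
There are at most $1+\log_2(6(2+\varrho))\le5\Lambda$ such $k\ge0$.

Adding the three counts gives
$$S_T\le1+d+5d\Lambda+9\sqrt{24d\bar\beta T}/m\le7d\Lambda+45\sqrt{d\bar\beta T}/m .$$
Together with (4) and the trivial bound $PR(T)\le HT$, this proves the theorem. ∎

## D Proof of Theorem 4.1

### D.1 Assumption Verification

Realizability and exact warm-up hold by construction.

**Posterior-Lipschitz condition.** This condition concerns two blocks of $m$ policies. It bounds the $\ell_1$ distance between their responses by $L$ times the largest $\ell_1$ distance between corresponding posterior-averaged action distributions. Distinct policies in $\Pi$ have disjoint action supports at every step, so it holds with $L=1$.

**Weak revealing.** Fix worlds $f$ and $f^*$. Put $\tilde f=f-f^*$ and $\psi_h=\mu^f_h-\mu_h^{f^*}$, with $\psi_h=0$ for $h>\ell+1$. For every probability vector $q$,
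$$\|(W^f_h-W_h^{f^*})(o,a)q\|_1=\Pr(o|q)\,|\psi_h(a)|.\tag{6}$$
The same identity holds for $J$, because the stationary response is open. The conditional laws of the next observation differ by at least $\alpha|\psi_h(a)|$ in $\ell_1$, which is at least $\alpha$ times (6). This is the weak revealing condition with window $1$ and parameter $\alpha$.

**Condition (R3).** Under the stationary response, the pairs $(a_h,o_{h+1})$ for $h\le\ell+1$ are independent. Pinsker's inequality gives $\mathrm{KL}\ge\frac{\alpha^2}2\sum_h\mathbb E\,\psi_h(a_h)^2$. By (6), condition (R3) holds with $c_{\rm KL}=\alpha^2/2$.

**Conditions (R1) and (R2).** The function $\log(1+x)$ is $2$-Lipschitz on $[-\frac12,\frac12]$, and $|\psi_h|\le2\|\tilde f\|_\infty/\ell$ for $h\le\ell$. So log-likelihoods differ by at most $6\|\tilde f\|_\infty\le3$. By (6) at step $\ell+1$, the operator distance is at least $\|\tilde f\|_\infty/2$. Hence $B_0=12$ is valid. Rounding $f$ to multiples of $1/(12T)$ gives $N(1/T)\le7dMT$, which bounds $\beta_T$.

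**Eluder dimension.** The adversary channel has zero error. The row $\tilde f(i,\cdot)$ has at most two nonzero entries, and distinct Hadamard rows agree in exactly half their coordinates. Hence $\mathbb E_x|\sum_v\tilde f(i,v)\chi_v(x)|=\|\tilde f(i,\cdot)\|_\infty$, and
$$F^W_f(\pi_{i,u})=\|\tilde f(i,\cdot)\|_\infty+|\tilde f(i,u)| .$$
Values at one site thus differ by a factor of at most $2$. If a site appeared five times in an $\varepsilon$-independent sequence, the fifth witness would exceed $\varepsilon/2$ at four earlier policies, which is impossible. So $d_E\le4d$.

For the reverse bound, take $f^*=0$ and the policies $\pi_{1,1},\dots,\pi_{d,1}$. The witnesses with $f(i,1)=\frac12$ show that $d_E\ge d$.

Under the weighted reading of Remark 2.5, each expected step error is multiplied by $\mathbb E\sum_o\Pr(o|q_{h-1})^2\in[\frac12,1]$. The same arguments give $c_{\rm KL}=\alpha^2/2$ and $d_E\le16d$.

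### D.2 The Cost of Testing One Site

An open episode of $\pi_{i,u}$ has value $\lceil H/2\rceil(1+f(i,u))/2$, and a closed episode has value $0$. So every episode has nonnegative regret, and a closed episode costs at least $H/4$. If $f$ has the nonzero entry $\epsilon$, an episode at another site costs at least $H\epsilon/4$.

Fix an algorithm. For real $t>0$, let $N_i(t)$ be the number of open episodes at site $i$ among the first $\lceil t\rceil$. Let $\mathbb P_0$ be the law of the interaction under $f=0$.

**Lemma D.1.** Fix $i$, $t$, $\epsilon\in(0,\frac12]$, and $0\le n\le\bar\beta_0/\epsilon^2$. Let $\mathbb P_v$ be the law under the world with $f(i,v)=\epsilon$, and let $\mathcal E=\{N_i(t)\le n\}$. Then
$$\mathbb P_0(\mathcal E)\le\frac14+\frac1M\sum_v\mathbb P_v(\mathcal E).$$

*Proof.* Stop the interaction after episode $\lceil t\rceil$, or earlier if the learner selects a policy that would produce open episode number $\lfloor n\rfloor+1$ at site $i$. The stopped transcript determines $\mathcal E$. All distances below refer to this transcript.

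The laws differ only in open episodes at site $i$. The informative part of such an episode consists of $\ell$ independent hint pairs $(x_h,o_{h+1})$ and an independent reward bit $s_{\ell+2}$. Let $\mathbb Q_v$ generate the hints as $\mathbb P_v$ does and the reward bits as $\mathbb P_0$ does.

*Hints.* Draw all $\lfloor n\rfloor\ell$ hint pairs in advance. They are uniform under $\mathbb P_0$. Under $\mathbb Q_v$ their density is
$$Z_v=\prod_{(x,o)}\big(1+\eta\,o\,\chi_v(x)\big),\qquad\eta=\alpha\epsilon/\ell .$$
Orthogonality gives $\mathbb E_0Z_vZ_{v'}=1$ for $v\ne v'$. Also, $\mathbb E_0Z_v^2\le e^{n\ell\eta^2}\le\sqrt M$. Therefore
$$\mathrm{TV}\Big(\mathbb P_0,\frac1M\sum_v\mathbb Q_v\Big)\le\frac12\sqrt{\mathrm{Var}_0\Big(\frac1M\sum_vZ_v\Big)}\le\frac12M^{-1/4}\le\frac18 .$$

*Reward bits.* Let $Y_v$ count the open episodes of $\pi_{i,v}$ before stopping, so that $\sum_vY_v\le n$. Then
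$$\frac1M\sum_v\mathbb E_{\mathbb Q_v}Y_v=\frac1M\mathbb E_0\sum_vZ_vY_v\le\frac nM\,\mathbb E_0\max_vZ_v\le\frac nM\Big(\sum_v\mathbb E_0Z_v^2\Big)^{1/2}\le nM^{-1/4}.$$
By the chain rule,
$$\mathrm{KL}(\mathbb Q_v\|\mathbb P_v)=-\tfrac12\log(1-\epsilon^2)\,\mathbb E_{\mathbb Q_v}Y_v\le\epsilon^2\,\mathbb E_{\mathbb Q_v}Y_v .$$
Since $\log M\le8M^{1/8}$ and $M^{1/8}\ge64H/\alpha^2$, we have $\bar\beta_0\le M^{1/4}/32$. The inequalities of Pinsker and Jensen now give
$$\frac1M\sum_v\mathrm{TV}(\mathbb Q_v,\mathbb P_v)\le\sqrt{\bar\beta_0M^{-1/4}/2}\le\frac18 .$$
The triangle inequality completes the proof. ∎

### D.3 The Statistical Term

Let $R>0$ satisfy $\mathbb E_f[PR(T)]\le HR$ for every $f$. We show that $206R\ge\mathcal R(T,d,\bar\beta_0,m)$. We may assume $T\ge64R$.

For $t\in[64R,T]$, apply Lemma D.1 with $\epsilon=32R/t$ and
$$n=n(t):=\min\Big\{\frac t2,\ \frac{\bar\beta_0t^2}{2^{10}R^2}\Big\}.$$
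On $\mathcal E$, at least $t/2$ episodes are closed or at another site. Under $\mathbb P_v$ they cost at least $H\epsilon t/8=4HR$, so $\mathbb P_v(\mathcal E)\le1/4$. Hence
$$\mathbb P_0\big(N_i(t)>n(t)\big)\ge\tfrac12\qquad\text{for all }i\in[d]\text{ and }t\in[64R,T].\tag{7}$$

Take $t=T$ and use $\sum_iN_i(T)\le T$. This gives $n(T)\le2T/d<T/2$, and therefore
$$X:=\frac{2^{14}R^2}{d\bar\beta_0T}\ge8,\qquad\sqrt{d\bar\beta_0T}\le46R.\tag{8}$$
It follows that $n(t)=16t^2/(dXT)$ for all $t\le T$.

From here on, $\zeta$, $\varrho$, and $\Lambda$ are as in (5), with $\bar\beta=\bar\beta_0\ge1$. If $m=1$, then $\Lambda\le2$. Moreover, (8) and $T\ge64R$ give $d\le T$. So $md\Lambda\le2\sqrt{d\bar\beta_0T}\le92R$, which together with (8) settles this case.

### D.4 The Memory Term

Let $m\ge2$. Define $t_j=TX^{1-2^j}$ for $j\ge0$. These times decrease from $t_0=T$ and satisfy
$$n(t_j)=16t_{j+1}/d .$$
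Let $K\ge1$ be the number of $j$ with $t_j\ge64R$. Consider the disjoint intervals of episodes
$$I_j=(\lceil t_{j+1}\rceil,\lceil t_j\rceil]\quad\text{for }0\le j<K-1,\qquad I_{K-1}=(0,\lceil t_{K-1}\rceil].$$

*Many sites are opened in each interval.* By (7), in expectation under $\mathbb P_0$, at least $d/2$ sites have $N_i(t_j)>n(t_j)$. For $j<K-1$, (8) gives $t_{j+1}\ge64R\ge1$, so $\sum_iN_i(t_{j+1})\le2t_{j+1}$. Hence at most $d/8$ sites have $N_i(t_{j+1})>n(t_j)$. For every $j\le K-1$, then, at least $3d/8$ sites in expectation have an open episode in $I_j$.

*Opening a site costs a warm-up.* Take such a site, other than the one played in the first episode of $I_j$. Its open episode belongs to a maximal run of identical policies that starts inside $I_j$, directly after a different policy. The first $m-1$ episodes of this run are closed. They precede the open episode, so they lie in $I_j$.

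The expected number of closed episodes in $I_j$ is therefore at least $(3d/8-1)(m-1)\ge md/8$. Each costs at least $H/4$. Summing over $j$ gives $R\ge Kmd/32$, that is,
$$\sigma:=\frac{32R}{md}\ge K\ge1 .$$

*Solving for $R$.* We have $X=16\sigma^2\zeta$. The inequality $t_K<64R$ gives
$$X^{2^K}>\frac{XT}{64R}=\frac{8\sigma m}{\bar\beta_0}.$$
Since also $X^{2^K}\ge64$, we obtain $X^{2^K}\ge2+m/\bar\beta_0$. Thus
$$\varrho\le2^K\frac{\log(16\sigma^2\zeta)}{\log(2+\zeta)}\le2^\sigma(5+2\log_2\sigma)\le2^{4\sigma}.$$
Hence $\Lambda\le5\sigma$, which means $md\Lambda\le160R$. Adding the bound in (8) proves the theorem. ∎

## E Proof of Theorem 5.1

Assumption 2.2(b) for $m$ implies the same assumption for $\bar m$. Apply Theorem 3.1 with $\bar m$. Since $\bar m\le T$, we have $\Lambda\le\Lambda_T$, and so $S_T\le45d\Lambda_T+7d\Lambda_T$.

If $\bar m\ge2$, then $\bar m\le2\sqrt{\bar\beta T/d}/\Lambda_T$. If $\bar m=1$, then $\Lambda\le2$ and $d\le\sqrt{d\bar\beta T}$. In both cases $\bar md\Lambda\le2\sqrt{d\bar\beta T}$, which gives the constant $90+28=118$. ∎

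## F Proof of Theorem 5.2

**Upper bound.** After $m_\gamma$ consecutive plays of $\pi$, we have $\|z_t-\phi(\pi)\|_2\le2\gamma^{m_\gamma}$. The law of that episode is then within total variation $HL_g\gamma^{m_\gamma}\le\delta/T$ of $P^\pi_{\xi^*}$.

Consider the adversary that plays the exact stationary response in these episodes and $g(z_t)$ in all others. It satisfies Assumption 2.2(b). The two interactions can be coupled to agree for $T$ episodes with probability at least $1-\delta$. When they agree, their regrets differ by at most $H\delta$. Theorem 3.1 gives (a).

**Lower bound.** Modify Section 4.1 by taking $B=\{0,\dots,d\}$. A step with learner action $(i,u,x)$ is open exactly when $b=i$. Let $z_0=0$, and let $\phi(\pi_{i,u})$ be the $i$th basis vector of $\mathbb R^d$. At each step, the adversary plays $i$ with probability $(4z_{t,i}-3)_+$ and plays $0$ with the remaining probability.

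A vector in the unit ball has at most one coordinate above $3/4$. So this response is well defined and $16$-Lipschitz. The stationary laws and channel errors are unchanged, and every episode still has nonnegative regret.

Let $k=\lfloor3/(4(1-\gamma))\rfloor\ge3/(8(1-\gamma))$. During the first $k$ visits to site $i$, we have $z_{t,i}\le k(1-\gamma)\le3/4$, so these episodes are closed.

Let $\mathcal E_i$ be the event that site $i$ is visited more than $k$ times, and let $HR$ bound the expected regret in every world. Under $f=0$, we get $R\ge\frac k4\sum_i\mathbb P_0(\mathcal E_i)$. So some site $i$ has $\mathbb P_0(\mathcal E_i)\le4R/(kd)$.

The world with $f(i,1)=\frac12$ generates the same law as $f=0$ until visit $k+1$ to site $i$. So $\mathcal E_i$ has the same probability there. Outside $\mathcal E_i$, every episode in that world costs at least $H/8$. Hence
$$R\ge\Big(1-\frac{4R}{kd}\Big)\frac T8 .$$
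It follows that $R\ge\min\{kd/8,\,T/16\}$, which gives (b). ∎

## G Proof of Theorem 5.3

**Observable operators.** Under the stationary response to $\pi$, the learner faces a POMDP with transition matrices $\sum_{y,j}\varphi_h(j|y,\pi)\mathbb T_{h,a,y,j}$, where $y\in O_B$ and
$$\mathbb T_{h,a,y,j}(s',s)=E^B_h(y|s)\sum_b\Phi_h(b|j)T_h(s'|s,a,b).$$
For $h<H$, define
$$K_{h,y,j}(o,a)=\mathbb O_{h+1}\mathbb T_{h,a,y,j}\,\mathrm{diag}(E^A_h(o|\cdot))\,\mathbb O_h^+,\qquad K_h=\sum_{y,j}\varphi_h(j|y,\pi)K_{h,y,j}.$$
Let $v_0=\mathbb O_1\rho_0$ and $v_h=K_h(o_h,a_h)v_{h-1}$. The entries of $\pi(\tau_h)v_h$ are the probabilities of $(\tau_h,o_{h+1})$.

In a product $K_{h'}\cdots K_h$, the inner factors $\mathbb O^+\mathbb O$ cancel. What remains is the nonnegative forward recursion of the POMDP, applied after $\mathbb O_h^+$. So for every vector $x$,
$$\sum_{\tau_{h:h'}}\pi(\tau_{h:h'}|\tau_{h-1})\|K_{h'}\cdots K_hx\|_1\le\|x\|_1/\alpha.\tag{9}$$
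Note that $\alpha\le1$, because $\mathbb O_h^+\mathbb O_h=I$.

**Comparison with Hellinger distance.** Put
$$\Gamma_\xi(\pi)=\|v_0^\xi-v_0^{\xi^*}\|_1+\sum_{h<H}\sum_{\tau_h}\pi(\tau_h)\|(K_h^\xi-K_h^{\xi^*})v^{\xi^*}_{h-1}\|_1 .$$
Telescoping and (9) give $\|P^\pi_\xi-P^\pi_{\xi^*}\|_1\le\Gamma_\xi(\pi)/\alpha$. Conversely,
$$(K^\xi_h-K_h^{\xi^*})v^{\xi^*}_{h-1}=(v^\xi_h-v_h^{\xi^*})-K^\xi_h(v^\xi_{h-1}-v^{\xi^*}_{h-1}).$$
By (9), and because marginalization does not increase $\ell_1$ distance, each of the $H$ terms of $\Gamma_\xi(\pi)$ is at most $(2/\alpha)\|P^\pi_\xi-P^\pi_{\xi^*}\|_1$. That $\ell_1$ distance is at most $2\sqrt{D_\xi(\pi)}$. Therefore
$$2\alpha\Delta_\xi\le\Gamma_\xi\le(4H/\alpha)\sqrt{D_\xi}.$$

Take $\lambda=4H^2/\alpha^4$ and a $(\lambda,\varepsilon)$-chain of length $n$ with $\varepsilon\ge\sqrt{\lambda/T}$. With $\eta=2\alpha\varepsilon\ge T^{-1/2}$, the chain satisfies
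$$\Gamma_{\xi_i}(\pi_i)>\eta,\qquad\sum_{j<i}\Gamma_{\xi_i}(\pi_j)^2\le\eta^2 .$$

**Length of a chain.** Let $c_\xi\in\mathbb R^p$ list the entries of $v_0^\xi-v_0^{\xi^*}$ and of all matrices $K^\xi_{h,y,j}(o,a)-K^{\xi^*}_{h,y,j}(o,a)$, padded with zeros. Then $\|c_\xi\|_\infty\le2/\alpha$, and $\Gamma_\xi(\pi)=\|\mathbf U(\pi)c_\xi\|_1$ for a matrix $\mathbf U(\pi)$ that does not depend on $\xi$. Each column of $\mathbf U(\pi)$ has $\ell_1$ norm at most $1$, since its entries are bounded by probabilities of disjoint events.

Set $x_i=\mathbf U(\pi_i)^\top\mathrm{sign}(\mathbf U(\pi_i)c_{\xi_i})$. Then
$$\|x_i\|_\infty\le1,\qquad\langle c_{\xi_i},x_i\rangle>\eta,\qquad\sum_{j<i}\langle c_{\xi_i},x_j\rangle^2\le\eta^2 .$$
Let $\Sigma_i=\frac{\alpha^2\eta^2}{4p}I+\sum_{j\le i}x_jx_j^\top$. We have $c_{\xi_i}^\top\Sigma_{i-1}c_{\xi_i}\le2\eta^2$, so Cauchy–Schwarz gives $x_i^\top\Sigma_{i-1}^{-1}x_i>1/2$. Bounding the determinant through the trace,
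$$(3/2)^n\le\frac{\det\Sigma_n}{\det\Sigma_0}\le\Big(1+\frac{4npT}{\alpha^2}\Big)^p .$$
Thus $d_\lambda(T)=O(p\log(2pT/\alpha))$.

**Confidence radius.** Round each of the $p'$ entries of the kernels $T_h,E_h^A,E_h^B,\Phi_h$ up to a multiple of $1/(8Hp'T)$. Trajectory probabilities are polynomials in these entries with nonnegative coefficients. So the rounded kernels define a covering bracket of mass at most $(1+1/(8HT))^{4H}\le1+1/T$. Hence $\beta_T=O(p'\log(2p'T/\delta))$.

Substituting these values of $\lambda$, $d_\lambda(T)$, and $\beta_T$ into Theorem 3.1 completes the proof. ∎
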